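# Noise-induced drift and blow-up of the control variables in hidden games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioned hidden gradient descent (PHGD) solves non-convex games that have a monotone latent layer, and its guarantees are measured in that layer. We ask what happens to the control variables, which are what the players actually hold. Consider a strongly monotone hidden game with noisy gradients and a well-conditioned representation. If the step-sizes are square-summable, the controls converge. Otherwise, they almost surely follow an explicit flow along the set of equilibria. One part of this flow *ascends* a trace of the inverse Gram matrix of the Jacobian. The other part can produce arbitrary smooth dynamics in a zero-sum game. For two-layer linear networks of minimal width, the drift becomes an instability. With weak non-degenerate noise and any small constant step-size, the latent iterates stay near a full-rank equilibrium, while the weights and the inverse Jacobian grow exponentially with probability one. The scalar network is the only exception. Finally, for well-conditioned representations, we modify the preconditioner so that the controls converge.

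## 1. Introduction

When neural networks play a game, the players choose weights, and their strategies are whatever the networks output. The losses are then non-convex in the weights (the *control variables*), even if the game between the outputs (the *latent variables*) is monotone. Games of this form are called hidden games.

Flokas, Vlatakis-Gkaragkounis and Piliouras showed that gradient descent-ascent can cycle in hidden bilinear games [2], and found conditions under which it converges in hidden strictly convex-concave ones [3]. Mladenovic et al. [4] obtained global convergence from a natural gradient flow. Sakos, Vlatakis-Gkaragkounis, Mertikopoulos and Piliouras [1] then introduced a stochastic algorithm, *preconditioned hidden gradient descent* (PHGD), which handles any number of players and non-separable representations. D'Orazio et al. [5] identified PHGD with a Gauss–Newton step on a surrogate loss and extended the approach to other inner solvers.

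The rates in [1, 5] concern the latent variables. Once a player has more controls than latent variables, the equilibria form a manifold, and no latent merit function detects motion along it. This motion matters because the analysis of [1] needs the Jacobian $J$ of the representation to be well conditioned wherever the controls go. We are led to the following question:

> *When the latent variables of PHGD reach equilibrium, what do the control variables do?*

The closest results concern ordinary stochastic gradient descent (SGD). Under label noise, SGD drifts along a manifold of minimizers and decreases the trace of the Hessian [6–8], which for the square loss is proportional to $\operatorname{tr}JJ^\top$. Li, Wang and Arora [8], building on Katzenberger [9], describe the drift for general noise as a limit in distribution over finite horizons. Anisotropic noise can make this drift cycle [7]. In two-layer linear networks, Ziyin et al. [10] show that SGD noise pushes the layers towards a balance. Kerekes et al. [12] study natural gradients in linear networks at the level of the end-to-end model. We know of no earlier analysis of the noise-induced motion under the Moore–Penrose preconditioner, in games or in minimization.

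**Our results & techniques.** We find that preconditioning turns the regularizing effect of noise into a destabilizing one. Take step-sizes $\gamma_t\asymp t^{-p}$.

Theorem 1 treats runs on which the Jacobian stays well conditioned. The controls converge if $p>1/2$. If $0<p\le1/2$, which includes the step-size that [1] prescribes for monotone games, they almost surely track an explicit vector field. This field is the gradient of $\frac14\operatorname{tr}(\Sigma(JJ^\top)^{-1})$ along the equilibria, where $\Sigma$ is the noise covariance, plus a sum of Lie brackets. Theorem 2 shows that the field can be arbitrary, up to a time scale, even in a quadratic zero-sum game with isotropic noise. In particular, the threshold $p=1/2$ is sharp.

Our main result, Theorem 3, shows that PHGD can destroy its own conditioning. In two-layer linear networks of minimal width, the weights and $\|J^+\|$ grow like $\exp(\Theta(\sum_{s<t}\gamma_s^2))$, although the latent iterates behave well. For a constant step-size this happens almost surely, however the initial latent profile is factored. Limit theorems on compact sets cannot give such a statement. We use instead one-step estimates that hold uniformly over all factorizations. Lastly, Theorem 4 gives a variant of PHGD whose controls converge for every $p\in(0,1]$ when the representation is well conditioned.

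## 2. Problem setup and preliminaries

Player $i\in\{1,\dots,N\}$ has controls $\theta_i\in\mathbb R^{m_i}$, a $C^5$ representation map $\chi_i\colon\mathbb R^{m_i}\to\mathbb R^{d_i}$, and a loss $\ell_i=f_i\circ\chi$, where $\chi=(\chi_i)_i\colon\mathbb R^m\to\mathbb R^d$. We assume that the latent field $g=(\nabla_{x_i}f_i)_i$ is $C^2$ and $\mu$-strongly monotone on $\mathbb R^d$. It has a unique zero $x^*$, and every point of $\Theta^*=\chi^{-1}(x^*)$ is a Nash equilibrium.

Let $J=D\chi$ and $K=JJ^\top$. A point is *regular* if $K$ is invertible there. At such points we write
$$R=J^+=J^\top K^{-1},\qquad \Pi=I-RJ,$$
so $\Pi$ is the orthogonal projector onto $\ker J$.

The players observe stochastic gradients $J(\theta_t)^\top\hat g_t$, where $x_t=\chi(\theta_t)$ and $\hat g_t=g(x_t)+\xi_t$. The algorithm of [1] multiplies them by $(J^\top J)^+$, which gives
$$\theta_{t+1}=\theta_t-\gamma_tJ(\theta_t)^+\hat g_t. \tag{PHGD}$$
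We take $\gamma_t=\gamma(t+t_0)^{-p}$ with $t_0\ge0$ and $p\in[0,1]$, and we require $\gamma>1/\mu$ if $p=1$. Let $\mathcal F_t$ be the history before $\xi_t$ is drawn, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Assumption 1.** The noise satisfies $|\xi_t|\le M$, $\mathbb E_t\xi_t=0$ and $\mathbb E_t[\xi_t\xi_t^\top]=S(x_t)$ for a continuous function $S$.

This assumption is in force throughout. We put $\Sigma=S(x^*)$ and write $\Sigma_i$ for the diagonal block of player $i$.

**Definition 1.** A closed set $\mathcal D\subseteq\mathbb R^m$ is *tame* if $\chi$ is bounded on it and, on some $\delta$-neighborhood of it, $K^{-1}$ and the derivatives of $\chi$ of orders $1$ to $5$ are bounded. The map $\chi$ is *uniformly regular* if the bounds on $K^{-1}$ and on the derivatives hold on all of $\mathbb R^m$.

*Remark 1.* Every compact set of regular points is tame. Uniform regularity is the singular value assumption of [1], with more smoothness. That assumption forces the latent space to be unbounded [5], which is why we bound the noise rather than the gradients.

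**Example 2.1.** A *two-layer linear network* is a map $\chi_i(U,V)=UV^\top$, where $U\in\mathbb R^{q\times n'}$, $V\in\mathbb R^{n\times n'}$ and $q,n'\ge n$. The condition $q\ge n$ can always be arranged by transposing. The network has *minimal width* if $n'=n$. Every factorization of a rank-$n$ matrix is a regular point.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The positive constants $c,C$ may change from line to line. We also set
$$y_t=x_t-x^*,\qquad A=Dg(x^*),\qquad \tau_t=\sum_{s<t}\gamma_s^2.$$
Note that $\tau_t\to\infty$ exactly when $p\le1/2$.

## 3. Hidden drift and preconditioning

### 3.1. The drift field

We start with a heuristic. Near an equilibrium $\theta^*$ we have $\theta_t\approx\theta^*+Ry_t$. The mean step $-\gamma_tR(\theta_t)g(x_t)$ therefore contains the quadratic term $-\gamma_t(DR[Ry_t])Ay_t$. Since $y_t$ has covariance of order $\gamma_t$, this term moves the controls by order $\gamma_t^2$ per step. Nothing pulls them back along $\Theta^*$.

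To describe this motion, define
$$\Xi=\int_0^\infty e^{-sA}\Sigma e^{-sA^\top}ds,\qquad \Omega=\tfrac12(A\Xi-\Xi A^\top).$$
The Lyapunov equation $A\Xi+\Xi A^\top=\Sigma$ gives
$$A\Xi=\tfrac12\Sigma+\Omega,\qquad A\Omega+\Omega A^\top=\tfrac12(A\Sigma-\Sigma A^\top), \tag{1}$$
where the second identity follows by computing $A\Xi A^\top$ in two ways. The eigenvalues of $A$ have positive real part, so $\Omega=0$ exactly when $A\Sigma$ is symmetric.

Regard the columns $R_j$ of $R$ as vector fields, with brackets $[R_j,R_l]=DR_l[R_j]-DR_j[R_l]$. We define the *hidden drift* on the regular points by
$$b=\frac14\,\Pi\nabla\Phi+\sum_{j<l}\Omega_{jl}[R_j,R_l],\qquad \Phi=\operatorname{tr}(\Sigma K^{-1}). \tag{HD}$$
Both terms lie in $\ker J$, so the flow $\Psi$ of $b$ leaves the latent variables unchanged.

The first term *increases* $\Phi$. For $\Sigma\succ0$, the function $\Phi$ is large exactly where the smallest singular value of $J$ is small. The second term arises because the latent iterates circulate around $x^*$. It is a stochastic counterpart of the failure of pseudoinverse control to return a robot arm to its starting posture after a closed loop [13].

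### 3.2. Removing the fast fluctuations

A step of (PHGD) has size $\gamma_t$, which is much larger than the drift. To isolate the drift, we use an idea of [8, 9] and observe the iterates through a map that is nearly invariant under the noiseless dynamics. An explicit second-order construction is enough (Appendix A).

**Lemma 1.** *Let $\mathcal D$ be tame. On its $\delta$-neighborhood there is a $C^3$ map $\pi$ into $\mathbb R^m$, with bounded derivatives of orders $1$ to $3$, such that uniformly on $\mathcal D$, with $y=\chi(\theta)-x^*$,*
$$\pi(\theta)-\theta=O(|y|),\qquad D\pi\,R=O(|y|),\qquad D\pi\,R\,g(\chi(\theta))=O(|y|^3),$$
$$\tfrac12\sum_{j,l}\Sigma_{jl}D^2\pi[R_j,R_l]=b+O(|y|).$$

## 4. Convergence analysis and results

We begin with general representations, pass to linear networks, and then modify the algorithm. The proofs are in Appendices B and C.

### 4.1. General representations

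**Theorem 1** (PHGD in the control layer). *Let $p>0$ and let $\mathcal D$ be tame. Almost surely on the event that $\theta_t\in\mathcal D$ for all large $t$, we have $x_t\to x^*$, and:*

*(a) If $p>1/2$, then $\theta_t$ converges to a point of $\Theta^*$.*

*(b) If $p\le1/2$, then for every $\bar\tau>0$,*
$$\lim_{t\to\infty}\ \max_{s:\ \tau_t\le\tau_s\le\tau_t+\bar\tau}\ |\theta_s-\Psi_{\tau_s-\tau_t}(\theta_t)|=0.$$
*In particular, $\theta_t$ can converge only to a zero of $b$.*

Part (b) says that the controls form an asymptotic pseudotrajectory [14] of (HD) in the clock $\sum\gamma_t^2$. If $\chi$ is uniformly regular and $\gamma_1$ is small, Lemma 2 below shows that the event in the theorem is certain when $\mathcal D$ is the preimage of a large enough ball.

In a potential game with isotropic noise, $\Omega=0$ and the drift is a gradient along $\Theta^*$. Zero-sum games have no such constraint.

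**Theorem 2** (Universality in zero-sum games). *For every $k\ge1$ there is a strongly monotone, quadratic, two-player zero-sum latent game with the following property. Let $\Sigma=I$, and let $F$ be a smooth vector field on $\mathbb R^k$ that is bounded together with each of its derivatives. Then there are a uniformly regular $\chi$ and a constant $c>0$ such that*
$$\Theta^*=\{0\}\times\mathbb R^k\qquad\text{and}\qquad b(0,z)=(0,cF(z)).$$
*The map $\chi$ can be taken arbitrarily $C^5$-close to a linear projection.*

Take $0<p\le1/2$, a small $\gamma_1$ and a constant $F\ne0$. Theorem 1 then gives $\theta_t/\tau_t\to(0,cF)$ almost surely, so the controls have no limit point. If $F$ is a truncated Lorenz field, they follow Lorenz orbits over arbitrarily long windows. Learning dynamics are known to be able to approximate arbitrary flows [15]. Here the realization is exact, and it takes place *while play converges to equilibrium*.

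### 4.2. Blow-up in linear networks

We now consider a standard architecture and make no assumption on where its weights go.

**Assumption 2.** Every player uses a two-layer linear network of minimal width, with sizes that may depend on the player. There are $r,\rho>0$ such that:

1. every profile within distance $r$ of $x^*$ consists of full-rank matrices;
2. $|x_1-x^*|\le r$ and $M\le\mu r/2$;
3. the conditional law of $\xi_t$ dominates a fixed positive multiple of Lebesgue measure on $\{|\xi|\le\rho\}$.

For instance, the noise may be uniform on an arbitrarily small ball.

**Theorem 3** (Blow-up of the weights). *Under Assumption 2 there are $\bar\gamma,c,C>0$, independent of $\theta_1$, such that the following holds whenever $\gamma_1\le\bar\gamma$ and $0\le p\le1/2$.*

*The latent iterates stay within distance $r$ of $x^*$. They converge to $x^*$ almost surely if $p>0$, and $\limsup_t\mathbb E|y_t|^2\le C\gamma$ if $p=0$.*

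*Fix a player $i$ with $q\ge2$, and let $\mathcal E$ be the event that, for all large $t$,*
$$e^{c\tau_t}\le|\theta_{i,t}|\le e^{C\tau_t}\qquad\text{and}\qquad e^{c\tau_t}\le\|J_i(\theta_{i,t})^+\|\le e^{C\tau_t}.$$
*Then:*

*(a) $\mathbb P(\mathcal E)>0$.*

*(b) $\mathbb P(\mathcal E)=1$ if the step-size is constant.*

*(c) $\mathbb P(\mathcal E)=1$ if*
$$8(q-n)\,\lambda_{\min}(\Sigma_i)>n\,\lambda_{\max}(\Sigma_i). \tag{2}$$

The growth is exponential in $t$ for a constant step-size and polynomial for $p=1/2$. With isotropic noise, (2) reads $q>9n/8$. The restriction $q\ge2$ excludes only the scalar network, whose weights do stay bounded (Remark 2). The theorem is consistent with [1], because linear networks are not uniformly regular. It shows that good conditioning need not persist, even from a balanced initialization at equilibrium.

Adding width does not restore convergence.

**Proposition 1.** *Let the players use two-layer linear networks of any widths, with every $x_i^*$ of full rank. If (2) holds for some player, then $b$ has no zero on $\Theta^*$. Hence, for $0<p\le1/2$, the controls almost surely do not converge to a point of $\Theta^*$. If also $A\Sigma$ is symmetric, they are almost surely unbounded on the event $x_t\to x^*$.*

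### 4.3. A preconditioner without drift

The drift arises because the subspace in which a player moves, the row space of $J_i$, turns with every step. We can prevent this by updating the subspace only occasionally.

Let $\chi$ be uniformly regular, with $K\succeq\sigma_{\min}^2I$ and with $J$ being $L_J$-Lipschitz. Player $i$ stores a reference point $\bar\theta_i$, initially $\theta_{i,1}$, and the orthogonal projector $E_i$ onto the row space of $J_i(\bar\theta_i)$. The player uses the preconditioner $[(J_iE_i)^\top(J_iE_i)]^+$, so that
$$\theta_{i,t+1}=\theta_{i,t}-\gamma_t\,(J_i(\theta_{i,t})E_i)^+\hat g_{i,t}. \tag{3}$$
Whenever the new iterate is farther than $\sigma_{\min}/(4L_J)$ from $\bar\theta_i$, it becomes the reference point. This rule uses the same gradients and Jacobians as (PHGD).

**Theorem 4** (Convergence of the controls). *Let $\chi$ be uniformly regular and $p\in(0,1]$. For every $\theta_1$ and all sufficiently small $\gamma_1$, the iterates of (3) converge almost surely to a point $\theta_\infty\in\Theta^*$. Moreover, for every $\varepsilon>0$ and all large $t$,*
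$$|\theta_t-\theta_\infty|\le\frac2{\sigma_{\min}}|x_t-x^*|=O(\gamma_t^{1/2-\varepsilon}).$$

### 4.4. The main estimates

Two further lemmas drive the proofs. The first controls the latent layer and is a version of the template inequality of [1]. Given $r,C_0>0$, call stage $t$ *admissible* if $\gamma_t\le1$, $|y_t|\le r$, and
$$|y_{t+1}-y_t+\gamma_t\hat g_t|\le C_0\gamma_t^2$$
for every value of $\xi_t$ with $|\xi_t|\le M$. This is an $\mathcal F_t$-measurable property.

**Lemma 2.** *At admissible stages,*
$$|y_{t+1}|^2\le(1-2\mu\gamma_t)|y_t|^2-2\gamma_t\langle\xi_t,y_t\rangle+C\gamma_t^2. \tag{4}$$

*(a) Suppose that $|y_1|\le r$, that $M\le\mu r/2$, and that every stage with $|y_t|\le r$ is admissible. If $\gamma_1$ is small in terms of $g,r,C_0$, then all stages are admissible.*

*(b) Let $p>0$. Almost surely on the event that all large stages are admissible, $|y_t|=O(\gamma_t^{1/2-\varepsilon})$ for every $\varepsilon>0$.*

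The second lemma concerns one player's linear network, so we drop the player index. Let $G$ be that player's block of $\hat g_t$, and let $\Lambda$ solve
$$K\Lambda=UU^\top\Lambda+\Lambda VV^\top=G.$$
The step of (PHGD) is $(U,V)\mapsto(U-\gamma_t\Lambda V,\ V-\gamma_t\Lambda^\top U)$. Consider the imbalance $Q=U^\top U-V^\top V$, which gradient flows conserve [11]. When we expand $Q_{t+1}$, the first-order terms cancel, leaving
$$Q_{t+1}=Q_t+\gamma_t^2H(G),\qquad H(G)=V^\top\Lambda^\top\Lambda V-U^\top\Lambda\Lambda^\top U. \tag{5}$$

Put $\lambda_+=\lambda_{\max}(Q)$. Put $\lambda_-=\lambda_{\max}(-Q)$ if $q=n$, and $\lambda_-=+\infty$ if $q>n$. The quantity that governs the blow-up is
$$\lambda=\min\{\lambda_+,\lambda_-\}.$$
When $q=n$, exchanging $U$ and $V$ and transposing $G$ swaps $\lambda_+$ and $\lambda_-$. Each statement below then has a mirror version, and in a one-step estimate we may always assume that $\lambda=\lambda_+$.

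**Lemma 3** (Uniform one-step estimates). *Under Assumption 2, suppose that $|y_t|\le r$. Let $X=UV^\top$, and let $e$ be a unit eigenvector of $Q$ for $\lambda_+$. The following hold with constants $c,C,L_0$ that do not depend on the weights.*

*(a) For every matrix $G$,*
$$|X_{t+1}-X_t+\gamma_tG|\le C\gamma_t^2|G|^2,\qquad \|H(G)\|\le C(1+\max\{\lambda,0\})|G|^2.$$

*(b) If $\lambda_+\ge1$, then $e^\top H(G)e\ge-C|G|^2/\lambda_+$.*

*(c) If $\lambda=\lambda_+\ge L_0$, then $\mathbb E_t[e^\top H(G)e]\ge c\lambda$.*

*(d) If $\lambda=\lambda_+\le-L_0$, then $\mathbb E_t[e^\top H(G)e]\ge c/|\lambda|$.*

*(e) Let $q\ge2$ and $L>0$. There are $a>0$ and $\eta\in(0,\rho]$, independent of the weights, with the following property. If $\lambda=\lambda_+\in[-4L,4L]$, there is a matrix $G^\circ$ of norm $\rho/2$ such that every $G$ within $\eta$ of $\pm G^\circ$ satisfies*
$$e^\top H(G)e\ge4a,\qquad e'^\top H(G)e'\le a\quad\text{for all unit }e'\perp e.$$

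By (a), the latent layer is insensitive to the conditioning of the weights. Parts (d), (e) and (c) move $\lambda$ upwards through negative, moderate and large values respectively.

## 5. An exactly solvable example

The smallest instance of Theorem 3 is a vector with a trainable gain: $x_i=vu$, with $u\in\mathbb R^q$, $v\in\mathbb R$ and $q\ge2$. Take $\Sigma_i=\sigma^2I$ and $0<p\le1/2$. Condition (2) holds, so $|u_t|\to\infty$ and $v_t\to0$ almost surely.

Split $G$ into its components parallel and orthogonal to $u$. Then (5) becomes
$$Q=|u|^2-v^2,\qquad H(G)=\frac{|G_\perp|^2}{v^2}-\frac{Q\,|G_\parallel|^2}{(|u|^2+v^2)^2}.$$
Since $v_t^{-2}=|u_t|^2/|x_{i,t}|^2$ and $g(x_t)\to0$, we obtain
$$\log Q_{t+1}-\log Q_t=\gamma_t^2\big(|(\xi_{i,t})_\perp|^2/|x_i^*|^2+o(1)\big).$$
The conditional mean of $|(\xi_{i,t})_\perp|^2$ tends to $(q-1)\sigma^2$. Also $\sum_t\gamma_t^4/\tau_{t+1}^2<\infty$, so the martingale law of large numbers gives
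$$\frac{\log|u_t|}{\tau_t}\longrightarrow\frac{(q-1)\sigma^2}{2|x_i^*|^2}\qquad\text{almost surely}.$$
With the step-size $\gamma/\sqrt t$ of [1], the weights thus grow polynomially with exponent $\gamma^2(q-1)\sigma^2/(2|x_i^*|^2)$. The game enters only through the size of the equilibrium.

*Remark 2.* If $q=1$, then $Q_{t+1}=(1-\gamma_t^2\Lambda^2)Q_t$ with $|\Lambda|\le|G|/(2|x_{i,t}|)$. For small steps $|Q_t|$ never increases, so the weights stay bounded.

## 6. Conclusion

Under gradient noise, the latent variables of PHGD can converge while its controls do not. The controls follow a drift that rewards ill-conditioning and, in zero-sum games, can be arbitrary. In linear networks of minimal width this drift sends the weights to infinity.

Several questions remain open. With decreasing step-sizes and without (2), we have proved blow-up only with positive probability. For wider networks we have no growth rate. It would also be useful to know which nonlinear architectures admit stable zeros of (HD).

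## Appendix A. Omitted proofs from Section 3

**Proof of Lemma 1.** For $u,v\in\mathbb R^d$, put $T[u,v]=(DR[Ru])v$. For a matrix $Z$, put $T{:}Z=\sum_{j,l}Z_{jl}T[e_j,e_l]$, where $(e_j)$ is the standard basis. Differentiating $JR=I$ gives
$$JT[u,v]=-D^2\chi[Ru,Rv]. \tag{A.1}$$
The right-hand side is symmetric in $u$ and $v$. Hence $[R_j,R_l]=T[e_j,e_l]-T[e_l,e_j]$ lies in $\ker J$.

Fix $u$ and write $Ru=J^\top w$, where $w=K^{-1}u$. For $h\in\ker J$, differentiation gives
$$\langle h,T[u,u]\rangle=\langle w,D^2\chi[Ru,h]\rangle,\qquad D(u^\top K^{-1}u)[h]=-2\langle w,D^2\chi[h,Ru]\rangle.$$
Thus $\Pi T[u,u]=-\frac12\Pi\nabla(u^\top K^{-1}u)$, and (HD) can be written as
$$b=-\tfrac12\Pi\,T{:}\Sigma+T{:}\Omega. \tag{A.2}$$

Define a symmetric bilinear map $B=B(\theta)$ by
$$B[v,v]=\int_0^\infty T[Ae^{-sA}v,\,e^{-sA}v]\,ds.$$
Differentiating $B[e^{-sA}v,e^{-sA}v]$ at $s=0$ gives $2B[Av,v]=T[Av,v]$. By (1), we also have $B{:}\Sigma=T{:}(A\Xi)=\frac12T{:}\Sigma+T{:}\Omega$.

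Now set
$$\pi(\theta)=\theta-R(\theta)y+B(\theta)[y,y].$$
This map involves two derivatives of $\chi$, so it has the stated regularity. Clearly $\pi-\theta=O(|y|)$. Using $JR=I$, we find
$$D\pi[Ru]=-T[u,y]+2B[u,y]+O(|u||y|^2).$$
This is $O(|u||y|)$. For $u=g(\chi(\theta))=Ay+O(|y|^2)$, the leading terms cancel and the expression is $O(|y|^3)$.

Differentiating $\pi$ twice and using (A.1), we obtain
$$\tfrac12D^2\pi[Ru,Ru]=\tfrac12(I-\Pi)T[u,u]-T[u,u]+B[u,u]+O(|u|^2|y|).$$
Contracting with $\Sigma$ gives the right-hand side of (A.2), up to $O(|y|)$. ∎

## Appendix B. Auxiliary results from Section 4

**Proof of Lemma 2.** At an admissible stage $\hat g_t$ is bounded. Expanding $|y_{t+1}|^2$ and using $\langle g(x_t),y_t\rangle\ge\mu|y_t|^2$ gives (4).

For (a), suppose that $|y_t|\le r$ and $2\mu\gamma_1\le1$. Then (4) gives $|y_{t+1}|^2\le r^2-\mu r^2\gamma_t+C\gamma_t^2$. This is at most $r^2$ when $C\gamma_1\le\mu r^2$, and induction applies.

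For (b), fix an integer $k\ge2$. Write the right-hand side of (4) as $w+\Delta$, where $w=|y_t|^2$. Then
$$\mathbb E_t\Delta=-2\mu\gamma_tw+C\gamma_t^2,\qquad |\Delta|\le C\gamma_t(w+\gamma_t)^{1/2}\le C(w+\gamma_t).$$
The binomial formula and Young's inequality give
$$\mathbb E_t|y_{t+1}|^{2k}\le(1-2k\mu\gamma_t)w^k+C_k\gamma_t^2(w+\gamma_t)^{k-1}\le(1-k\mu\gamma_t)w^k+C_k'\gamma_t^{k+1}.$$

Fix $t_1$, let $I_t$ indicate that the stages $t_1,\dots,t$ are all admissible, and put $v_t=\gamma_t^{-k}\mathbb E[I_t|y_t|^{2k}]$. We have $(\gamma_t/\gamma_{t+1})^k=1+kp/t+O(t^{-2})$, and $\mu\gamma_t-p/t\ge c\gamma_t$ for large $t$. Hence $v_{t+1}\le(1-c\gamma_t)v_t+C\gamma_t$ for large $t$, so $v_t$ is bounded (cf. [16]).

Markov's inequality now gives $\mathbb P(I_t|y_t|>\gamma_t^{1/2-\varepsilon})=O(\gamma_t^{2k\varepsilon})$, which is summable for large $k$. The claim follows from the Borel–Cantelli lemma and a union over $t_1$. ∎

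**Proof of Lemma 3.** By compactness, $\|X\|$ and $\|X^+\|$ are at most some $\kappa\ge1$, and the realized signal $G$ is bounded. Since $X$ has rank $n$, the matrix $V$ is invertible and $U$ is injective. Therefore
$$V^{-\top}=X^+U,\qquad U=XV^{-\top},\qquad U^+=V^\top X^+,\qquad V^\top=U^+X. \tag{B.1}$$
Let $\alpha_j$ and $\beta_l$ be the eigenvalues of $UU^\top$ and $VV^\top$. In the corresponding orthonormal eigenbases, $\Lambda_{jl}=G_{jl}/(\alpha_j+\beta_l)$.

*Preliminary bounds.* By (B.1),
$$\kappa^{-2}\le\beta_{\min}\|U\|^2\le\kappa^2. \tag{B.2}$$
Let $h$ be a unit vector with $U^\top Uh=\|U\|^2h$. Multiplying by $V$ gives $\|U\|^2Vh=X^\top Uh$, so $|Vh|\le\kappa/\|U\|$. It follows that $\|U\|^2=h^\top Qh+|Vh|^2\le\lambda_++\kappa^2/\|U\|^2$. The same argument applies to $V$, and we conclude that
$$\|U\|^2\le\kappa+\max\{\lambda_+,0\},\qquad \|V\|^2\le\kappa+\|Q\|. \tag{B.3}$$

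We also claim that
$$\alpha_{\min}\le2\kappa^4\beta_{\min}\qquad\text{if }\lambda=\lambda_+. \tag{B.4}$$
If $q>n$, then $\alpha_{\min}=0$. If $q=n$, then $\|U\|^2\le\lambda_++\|V\|^2\le\lambda_-+\|V\|^2\le2\|V\|^2$. Hence (B.1) and (B.2) give $\alpha_{\min}\le\kappa^2/\|V\|^2\le2\kappa^2/\|U\|^2\le2\kappa^4\beta_{\min}$.

*Part (a).* Put $G_1=\Lambda VV^\top$ and $G_2=UU^\top\Lambda$. The formula for $\Lambda_{jl}$ shows that $|G_1|,|G_2|\le|G|$. By (B.1),
$$\Lambda V=G_1X^+U,\qquad U^\top\Lambda=V^\top X^+G_2. \tag{B.5}$$
Therefore
$$X_{t+1}-X_t+\gamma_tG=\gamma_t^2\Lambda VU^\top\Lambda=\gamma_t^2G_1X^+G_2,$$
which proves the first bound. For the second, assume that $\lambda=\lambda_+$. Then
$$\|H(G)\|\le|\Lambda V|^2+|\Lambda^\top U|^2=\langle G,K^{-1}G\rangle\le|G|^2/\beta_{\min},$$
and we apply (B.2) and (B.3).

*Part (b).* We have
$$e^\top H(G)e=|\Lambda Ve|^2-|\Lambda^\top Ue|^2.$$
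Multiplying $Qe=\lambda_+e$ by $V$ gives $(\lambda_+I+VV^\top)Ve=X^\top Ue$. For $\lambda_+\ge1$, this and (B.3) yield $|Ve|^2\le\kappa^2\|U\|^2/\lambda_+^2\le C/\lambda_+$. By (B.5),
$$|\Lambda^\top Ue|^2\le\kappa^2|G|^2|Ve|^2\le C|G|^2/\lambda_+. \tag{B.6}$$

*Part (c).* Let $v$ be a unit eigenvector of $UU^\top$ for $\alpha_{\min}$. Then
$$v^\top\Lambda Ve=v^\top G(\alpha_{\min}I+VV^\top)^{-1}Ve.$$
By Assumption 2, the conditional covariance of $G$ is at least $cI$. Whenever $\lambda=\lambda_+$, (B.4) and (B.1) therefore give
$$\mathbb E_t|\Lambda Ve|^2\ge c|(VV^\top)^{-1}Ve|^2=c|V^{-\top}e|^2\ge c'|Ue|^2. \tag{B.7}$$
Since $|Ue|^2=\lambda_++|Ve|^2\ge\lambda_+$, the claim follows from (B.6) and (B.7) for large $L_0$.

*Part (d).* Now $V^\top V\succeq L_0I$, so $|\Lambda|\le|G|/L_0$ and $|\Lambda^\top Ue|^2\le C|Ue|^2/L_0^2$. For large $L_0$, (B.7) gives $\mathbb E_t[e^\top H(G)e]\ge c|Ue|^2$. Moreover,
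$$1=\langle V^{-\top}e,Ve\rangle\le\kappa|Ue||Ve|,\qquad |Ve|^2=|Ue|^2+|\lambda|\le\kappa+|\lambda|.$$
Hence $|Ue|^2\ge c/|\lambda|$.

*Part (e).* Since $q\ge2$, there is a unit vector $v\perp Ue$. Take $\Lambda=ve^\top V^{-1}$ and $G=K\Lambda\ne0$. Then $\Lambda V=ve^\top$ and $\Lambda^\top Ue=0$. It follows that $e^\top H(G)e=1$ and that $e'^\top H(G)e'\le0$ for $e'\perp e$.

The matrix
$$G=UU^\top ve^\top V^{-1}+v(Ve)^\top$$
has norm bounded in terms of $\kappa$ and $L$. Indeed, (B.2) and (B.3) bound $\|U\|$, $\|V^{-1}\|$ and $|Ve|^2=|Ue|^2-\lambda$.

Let $G^\circ$ be $G$ rescaled to norm $\rho/2$. Then $e^\top H(G^\circ)e\ge5a$ for a uniform $a>0$. By (a), $H$ is a quadratic map with uniformly bounded coefficients on this range of $\lambda$. So a uniform $\eta$ ensures that $\|H(G)-H(G^\circ)\|\le a$ for all $G$ within $\eta$ of $\pm G^\circ$. ∎

## Appendix C. Proofs of Theorems 1–4 and Proposition 1

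### C.1. Proof of Theorem 1

For large $t$, a step taken from $\mathcal D$ is shorter than $\delta$. By Taylor's formula, such a stage is admissible for suitable $r$ and $C_0$. Lemma 2(b) then gives $|y_t|\le\gamma_t^{2/5}$ for all large $t$, almost surely on the event of the theorem.

Expanding $\pi$ to second order and applying Lemma 1, we get
$$\pi(\theta_{t+1})-\pi(\theta_t)=\gamma_t^2\big(b(\theta_t)+\epsilon_t\big)+\zeta_t, \tag{C.1}$$
where
$$\zeta_t=-\gamma_tD\pi[R\xi_t]+\tfrac12\gamma_t^2\big(D^2\pi[R\xi_t,R\xi_t]-\mathbb E_tD^2\pi[R\xi_t,R\xi_t]\big)$$
and
$$|\epsilon_t|\le C\big(|y_t|^3/\gamma_t+|y_t|+\gamma_t+|S(x_t)-\Sigma|\big)\to0.$$
Replace $\zeta_t$ by zero unless $\theta_t\in\mathcal D$ and $|y_t|\le\gamma_t^{2/5}$. On our event this changes finitely many terms. The new terms are martingale differences bounded by $C\gamma_t^{7/5}$. Note also that $\pi(\theta_t)-\theta_t\to0$.

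If $p>1/2$, then $\sum\gamma_t^2<\infty$ and $\sum\zeta_t$ converges almost surely. By (C.1), $\theta_t$ converges, and its limit lies in $\Theta^*$.

Now let $p\le1/2$. Over a window $\tau_t\le\tau_s\le\tau_t+\bar\tau$, the squared bounds on the $\zeta_k$ sum to at most $C\bar\tau\gamma_t^{4/5}$. The maximal Azuma–Hoeffding inequality gives
$$\mathbb P\Big(\max_s\Big|\sum_{k=t}^{s-1}\zeta_k\Big|>\gamma_t^{1/5}\Big)\le2m\exp\big(-c\gamma_t^{-2/5}/\bar\tau\big),$$
which is summable in $t$. Hence, almost surely and uniformly over the window,
$$\theta_s=\theta_t+\sum_{k=t}^{s-1}\gamma_k^2\,b(\theta_k)+o(1). \tag{C.2}$$

Multiply $b$ by a cutoff to obtain a bounded Lipschitz field on $\mathbb R^m$ that equals $b$ within distance $\delta/2$ of $\mathcal D$. Equation (C.2) is an Euler scheme for this field, with vanishing mesh and vanishing error. By Grönwall's inequality, it stays within $o(1)$ of the orbit through $\theta_t$. For large $t$ that orbit stays within $\delta/2$ of $\mathcal D$, so it is an orbit of $b$. Finally, (C.2) forces $b$ to vanish at any limit of $\theta_t$. ∎

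### C.2. Proof of Theorem 2

*The game.* Take the sum of $4k$ independent copies of the zero-sum loss
$$\tfrac12x_1^2+x_2^2+x_3(x_1+x_2)-\tfrac12x_3^2,$$
where player 1 minimizes over $(x_1,x_2)$ and player 2 maximizes over $x_3$. The game is $1$-strongly monotone, and $x^*=0$. In each copy,
$$A=\begin{pmatrix}1&0&1\\0&2&1\\-1&-1&1\end{pmatrix}.$$
With $\Sigma=I$, equation (1) reads
$$3\Omega_{12}+\Omega_{13}-\Omega_{23}=0,\qquad 2\Omega_{13}-\Omega_{12}=1,\qquad 3\Omega_{23}+\Omega_{12}=1.$$
Hence $\Omega_{12}=-1/23$.

*The representation.* The $l$-th basis vector of $\mathbb R^k$ equals $\cos z_l\,\nabla\sin z_l-\sin z_l\,\nabla\cos z_l$. We can therefore write $F=\sum_{j=1}^{2k}h_j\nabla\varphi_j$, where the functions $h_j,\varphi_j$ and each of their derivatives are bounded.

Label the copies by $(j,\pm)$. Let $Y(z)$ be the block-diagonal matrix that is the identity on player 2's coordinates and acts on player 1's plane in copy $(j,\pm)$ as
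$$\sqrt{1\pm\varepsilon h_j(z)}\ \operatorname{Rot}\big(\pm\varepsilon\varphi_j(z)\big).$$
Let $\psi$ apply to each coordinate a smooth, compactly supported function that equals the identity near $0$. Define
$$\chi(u,z)=u+(Y(z)^{-1}-I)\psi(u),$$
and give $z$ to player 1. This is a product of maps of the two players, and it is $O(\varepsilon)$-close in $C^5$ to $(u,z)\mapsto u$. For small $\varepsilon$ we have $\|\partial_u\chi-I\|\le1/2$. Thus $\chi$ is uniformly regular and $|\chi(u,z)|\ge|u|/2$, which gives $\Theta^*=\{0\}\times\mathbb R^k$.

*The drift.* Near $\Theta^*$ we have $x=Y^{-1}u$. If $\partial$ is the derivative in one $z$-coordinate, then
$$\partial\chi=-Y^{-1}(\partial Y)x,\qquad K^{-1}=Y^\top Y+O(|x|^2).$$
The corresponding component of $Rv$ is $-\langle(\partial Y)x,Yv\rangle+O(|x|^3)$. So, on $\Theta^*$, that component of $T[v',v]$ is $-\langle(\partial Y)v',Yv\rangle$.

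On $\Theta^*$, the projector $\Pi$ keeps exactly the $z$-coordinates. By (A.2), a block $\sqrt w\operatorname{Rot}(\varphi)$ of $Y$ contributes $\frac12\nabla w-2\Omega_{12}w\nabla\varphi$ to $b$, and there are no cross terms between blocks. The copies $(j,+)$ and $(j,-)$ together contribute $-4\Omega_{12}\varepsilon^2h_j\nabla\varphi_j$. Summing over $j$ gives
$$b(0,z)=\big(0,\tfrac4{23}\varepsilon^2F(z)\big).\qquad∎$$

### C.3. Proof of Theorem 3

By Lemma 3(a), every stage with $|y_t|\le r$ is admissible, with $C_0$ independent of the weights. Lemma 2, together with the expectation of (4), gives the claims about the latent iterates.

We first fix a large $L\ge\max\{L_0,1\}$ and then take $\bar\gamma$ small. Write $\lambda_t$ for the value of $\lambda$ at stage $t$, and use primes for the next stage. By (5) and Lemma 3(a), one step changes each finite $\lambda_\pm$ by at most
$$C\gamma_t^2(1+\max\{\lambda_t,0\}). \tag{C.3}$$

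**Step 1: escape from large values.** Suppose that $\lambda=\lambda_+\ge L$, and put
$$W=\frac1{\lambda_+}+\frac1{\lambda_-}\in\Big[\frac1\lambda,\frac2\lambda\Big].$$
We have $\lambda_+'\ge\lambda+\gamma_t^2e^\top He$ and $|e^\top He|\le C\lambda$. Using $(1+s)^{-1}\le1-s+2s^2$ for $s\ge-1/2$, together with Lemma 3(c), we get
$$\mathbb E_t\frac1{\lambda_+'}\le\frac1{\lambda_+}-\frac{c\gamma_t^2-C\gamma_t^4}{\lambda}.$$
If $q=n$, the mirror version of Lemma 3(b) gives $\lambda_-'\ge\lambda_--C\gamma_t^2/\lambda_-$, and hence
$$\frac1{\lambda_-'}\le\frac1{\lambda_-}+\frac{C\gamma_t^2}{L^2\lambda}.$$
For large $L$ and small $\bar\gamma$, it follows that $\mathbb E_tW_{t+1}\le(1-c_1\gamma_t^2)W_t$ whenever $\lambda_t\ge L$, for some $c_1>0$.

Thus $e^{c_1(\tau_s-\tau_t)}W_s$, for $s\ge t$, is a nonnegative supermartingale when stopped at the first $s$ with $\lambda_s<L$. At that time $\lambda_s>0$ by (C.3), so $W_s>1/L$. The probability of ever stopping is therefore at most $LW_t\le2L/\lambda_t$. The supermartingale is also almost surely bounded. With
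$$\mathcal E_0=\{\liminf\nolimits_s e^{-c_1\tau_s}\lambda_s>0\},$$
we conclude that
$$\mathbb P(\mathcal E_0\mid\mathcal F_t)\ge\tfrac12\qquad\text{on }\{\lambda_t\ge4L\}. \tag{C.4}$$

We next check that $\mathcal E_0\subseteq\mathcal E$. We have $\|J_i^+\|^{-2}=\alpha_{\min}+\beta_{\min}$. By (B.2)–(B.4), both $\|J_i^+\|^2$ and $|\theta_i|^2$ lie between $c\lambda$ and $C(1+\|Q\|)$. Lemma 3(a) gives $1+\|Q_t\|\le(1+\|Q_1\|)e^{C\tau_t}$. Since $\tau_t\to\infty$, the inclusion holds for suitable constants in the theorem.

**Step 2: return from negative values.** Suppose that $\lambda=\lambda_+<-L$. Then $\lambda_-\ge-\lambda_+>L$, so (C.3) gives $\lambda'=\lambda_+'\le0$. By Lemma 3(d),
$$\mathbb E_t\lambda'\ge\lambda+c\gamma_t^2/|\lambda|.$$
Hence $-\lambda_s$, stopped when $\lambda_s\ge-L$, is a nonnegative supermartingale. It is almost surely bounded, and its conditional decrements are almost surely summable. If it never stopped, this would contradict $\sum\gamma_s^2=\infty$. So, almost surely, $\lambda_t\ge-L$ for infinitely many $t$.

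**Step 3: crossing the moderate values.** Suppose that $-L\le\lambda_t<4L$. Take $a$, $\eta$ and a measurable choice of $G^\circ$ from Lemma 3(e) or its mirror version. Extend $G^\circ$ by zero to the other players.

Call a stage $s$ with $|\lambda_s|\le4L$ *good* if $\xi_s$ lies within $\eta/2$ of $\pm G^\circ_s$ and $\langle\xi_s,y_s\rangle\ge0$. The union of these two balls is symmetric and lies in $\{|\xi|\le\rho\}$. By Assumption 2, each such stage is good with conditional probability at least some $p_0>0$.

Consider a run of good stages that starts at $t$ and ends as soon as $\lambda_s\ge4L$. Along it, (4) gives
$$|y_{s+1}|^2\le(1-2\mu\gamma_s)|y_s|^2+C\bar\gamma\gamma_s.$$
For small $\bar\gamma$, we therefore have $|g(x_s)|\le\eta/2$ as soon as $\sum_{k=t}^{s-1}\gamma_k$ exceeds a constant $C_1$ that is independent of $\bar\gamma$. Up to that point, the squared step-sizes sum to at most $(C_1+1)\bar\gamma$. By (C.3), $\lambda$ moves by at most $1$ during this initial phase if $\bar\gamma$ is small.

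After this phase, $G$ is within $\eta$ of $\pm G^\circ_s$. By Lemma 3(e), the smaller of $\lambda_\pm$ rises by at least $4a\gamma_s^2$. The other falls by at most $a\gamma_s^2$, as we see when $q=n$ by taking for $e'$ an extreme eigenvector orthogonal to $e$. Consequently $Z=e^{-\lambda_+}+e^{-\lambda_-}$ satisfies
$$Z_{s+1}\le\tfrac12\big(e^{-4a\gamma_s^2}+e^{a\gamma_s^2}\big)Z_s\le(1-a\gamma_s^2)Z_s.$$
Since $e^{-\lambda}\le Z\le2e^{-\lambda}$, the run keeps $\lambda_s\ge-L-1-\log2\ge-4L$. It reaches $4L$ within a deterministic number $N_t$ of stages, because $\sum\gamma_s^2=\infty$. Together with (C.4), this gives
$$\mathbb P(\mathcal E_0\mid\mathcal F_t)\ge\tfrac12p_0^{N_t}\qquad\text{on }\{\lambda_t\ge-L\}. \tag{C.5}$$

**Step 4: parts (a) and (b).** Part (a) follows from Step 2 and (C.5). If the step-size is constant, $N_t$ can be chosen independently of $t$. Then $\limsup_t\mathbb P(\mathcal E_0\mid\mathcal F_t)>0$ almost surely. By Lévy's zero-one law, these conditional probabilities converge to the indicator of $\mathcal E_0$. This proves (b).

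**Step 5: part (c).** By (b) we may assume that $p>0$. Then $x_t\to x^*$, so the conditional second moment of $G$ tends to $\Sigma_i$. In the eigenbases used in Lemma 3,
$$\operatorname{tr}H(G)=\sum_{j,l}G_{jl}^2\,\frac{\beta_l-\alpha_j}{(\alpha_j+\beta_l)^2}.$$
Exactly $q-n$ of the $\alpha_j$ vanish. For the others we use $(\alpha-\beta)/(\alpha+\beta)^2\le1/(8\beta)$, which is equivalent to $(\alpha-3\beta)^2\ge0$. If $G$ has second moment $\Sigma'$, we obtain
$$\mathbb E\operatorname{tr}H(G)\ge\Big[(q-n)\lambda_{\min}(\Sigma')-\frac n8\lambda_{\max}(\Sigma')\Big]\sum_l\frac1{\beta_l}. \tag{C.6}$$
By (2), there is $c_2>0$ such that, almost surely, $\mathbb E_t\operatorname{tr}H\ge c_2/\|V_t\|^2$ for all large $t$.

Fix $t_1$, and stop at the first $t\ge t_1$ at which this bound fails or $\lambda_t\ge4L$. Since $q>n$, we have $\operatorname{tr}Q_t\le n\lambda_t$. The stopped process $\operatorname{tr}Q_t$ is therefore a submartingale that is bounded above. It converges, and its conditional increments are summable.

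If the process never stops, then $U_t$ is bounded by (B.3), and so is $|V_t|^2=|U_t|^2-\operatorname{tr}Q_t$. This contradicts $\sum\gamma_t^2=\infty$. As $t_1$ was arbitrary, $\lambda_t\ge4L$ infinitely often, almost surely. Now (C.4) and Lévy's zero-one law prove (c). ∎

### C.4. Proof of Proposition 1

Let $i$ satisfy (2), and let $Q$ be the imbalance of that player. Identity (5) holds at regular points for any width. It says that $DQ[Ru]=0$ and $\frac12D^2Q[Ru,Ru]=H(u_i)$. The first of these gives $DQ\,\Pi=DQ$ and, after differentiation, $DQ[T[u,v]]=-D^2Q[Ru,Rv]$. Since $\Omega$ is antisymmetric, (A.2) yields
$$DQ[b]=\mathbb EH(G)=V^\top\mathbb E[\Lambda^\top\Lambda]V-U^\top\mathbb E[\Lambda\Lambda^\top]U,$$
where $G$ is centered with covariance $\Sigma_i\succ0$. Both expectations on the right are positive definite.

If $b=0$ at a point of $\Theta^*$, it follows that $\ker U=\ker V$, so $U$ has rank $n$. Then exactly $q-n$ of the $\alpha_j$ vanish, and (C.6) gives $\operatorname{tr}DQ[b]>0$. This is a contradiction.

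The points of $\Theta^*$ are regular, and the regular points are exhausted by the interiors of an increasing sequence of compact tame sets. Theorem 1(b) therefore rules out convergence to a point of $\Theta^*$.

Finally, let $A\Sigma$ be symmetric, so that $D\Phi[b]=4|b|^2$. Suppose that $\theta_t$ is bounded and $x_t\to x^*$. Its limit set is a compact subset of $\Theta^*$, near which $\Phi$ is bounded and $|b|$ is bounded away from zero. By Theorem 1(b), $\Phi(\theta_t)$ eventually gains a fixed positive amount in each unit of the clock $\tau$. This is impossible. ∎

### C.5. Proof of Theorem 4

Put $\delta=\sigma_{\min}/(4L_J)$. Let $\mathcal S$ be the set of points of $\bar\theta_i+\operatorname{range}E_i$ within distance $2\delta$ of $\bar\theta_i$. On $\mathcal S$, the Jacobian differs from $J_i(\bar\theta_i)$ by at most $\sigma_{\min}/2$. Also $|J_i(\bar\theta_i)h|\ge\sigma_{\min}|h|$ for $h\in\operatorname{range}E_i$, a space of dimension $d_i$.

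Hence, on $\mathcal S$, the matrix $(J_iE_i)^+$ is a right inverse of $J_i$, with range in $\operatorname{range}E_i$ and norm at most $2/\sigma_{\min}$. Integrating along segments also gives
$$|\chi_i(\theta_i)-\chi_i(\theta_i')|\ge\tfrac12\sigma_{\min}|\theta_i-\theta_i'|\qquad\text{for }\theta_i,\theta_i'\in\mathcal S. \tag{C.7}$$

Take $r\ge\max\{|y_1|,2M/\mu\}$. For small $\gamma_1$, every stage with $|y_t|\le r$ is admissible by Taylor's formula, and its step is shorter than $\delta$. By Lemma 2, all stages are admissible and $|y_t|=O(\gamma_t^{1/2-\varepsilon})$ almost surely.

Each new reference point lies in the set $\mathcal S$ of its predecessor, at distance more than $\delta$ from it. By (C.7), their latent images are at least $\sigma_{\min}\delta/2$ apart. Since $x_t$ converges, the reference points change only finitely often.

After the last change, each $\theta_{i,t}$ stays in a fixed set $\mathcal S$. By (C.7), $\theta_t$ is a Cauchy sequence, and its limit $\theta_\infty\in\Theta^*$ satisfies $|\theta_t-\theta_\infty|\le2|y_t|/\sigma_{\min}$. ∎

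## References

[1] I. Sakos, E. V. Vlatakis-Gkaragkounis, P. Mertikopoulos, G. Piliouras. Exploiting hidden structures in non-convex games for convergence to Nash equilibrium. *NeurIPS*, 2023. arXiv:2312.16609.

[2] L. Flokas, E. V. Vlatakis-Gkaragkounis, G. Piliouras. Poincaré recurrence, cycles and spurious equilibria in gradient-descent-ascent for non-convex non-concave zero-sum games. *NeurIPS*, 2019. arXiv:1910.13010.

[3] L. Flokas, E. V. Vlatakis-Gkaragkounis, G. Piliouras. Solving min-max optimization with hidden structure via gradient descent ascent. *NeurIPS*, 2021. arXiv:2101.05248.

[4] A. Mladenovic, I. Sakos, G. Gidel, G. Piliouras. Generalized natural gradient flows in hidden convex-concave games and GANs. *ICLR*, 2022.

[5] R. D'Orazio, D. Vucetic, Z. Liu, J. L. Kim, I. Mitliagkas, G. Gidel. Solving hidden monotone variational inequalities with surrogate losses. *ICLR*, 2025. arXiv:2411.05228.

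[6] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.

[7] A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. *NeurIPS*, 2021.

[8] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022. arXiv:2110.06914.

[9] G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability* 19, 1991.

[10] L. Ziyin, M. Wang, H. Li, L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. *NeurIPS*, 2024. arXiv:2402.07193.

[11] S. S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.

[12] A. Kerekes, A. Mészáros, F. Huszár. Depth without the magic: inductive bias of natural gradient descent. arXiv:2111.11542, 2021.

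[13] T. Shamir, Y. Yomdin. Repeatability of redundant manipulators: mathematical solution of the problem. *IEEE Transactions on Automatic Control* 33, 1988.

[14] M. Benaïm, M. W. Hirsch. Asymptotic pseudotrajectories and chain recurrent flows, with applications. *Journal of Dynamics and Differential Equations* 8, 1996.

[15] G. P. Andrade, R. Frongillo, G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.

[16] K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics* 25, 1954.
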